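# THE SAMPLE-SIZE EXPONENT OF EFFICIENT SURE SCREENING UNDER A CLEAN BAND

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of hybrid denoising-screening assumes that noisy responses avoid a band of half-width $\nu$ around the regression surface, and that an initial value lies within distance $R$ of the true coefficients. We determine the cost of narrowing the band and enlarging $R$, for independent standard normal features and errors and a noise proportion $\alpha$. There is an integer $k^*(\alpha,\nu,R)$ such that, with $m$ relevant features among $p\ge m^3$, sure screening by polynomially many statistical queries needs a sample size of order $m^{k^*}$. This holds for all $\nu$ outside a discrete set. When $k^*\ge2$ and the nonzero coefficients are at least of order $m^{-1/2}$, a polynomial-time screener tuned to the model parameters matches the bound up to a factor $\log p$, while exhaustive search needs only $O(m^2\log p)$ observations. Our main result evaluates the exponent. If $\rho$ is the proportion of observations in the band, then for fixed $\alpha$,
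$$k^*=(1+o(1))\min\left\{\frac{9\pi^2R^2}{2\nu^2},\ \frac{3\pi\alpha}{2\rho}\right\}$$
as the minimum tends to infinity.

*Key words and phrases:* Contaminated data, initial value, Logan's extremal problem, statistical query lower bound, sure screening.

## 1 Introduction

Feature screening reduces $p$ candidate features to a short list containing all the relevant ones (Fan and Lv, 2008). For contaminated responses, Wang et al. (in press) proposed hybrid denoising-screening (HDS), which alternates between trimming observations and thresholding coefficients. Its theory has two premises. First, no noisy response falls in a band around the true regression surface (their Theorem 2). Second, the iteration starts in a ball of radius $R$ around the true coefficients, on which regularity conditions make the population update contract (their Theorems 4 and 5). HDS is then a sure screener roughly when $n\gg K\log p/\omega^2$, where $K$ is the number of retained features and $\omega$ is the smallest signal.

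One would like to keep the band and drop the conditions on the ball, perhaps by changing the algorithm. A narrow band, which corresponds to retaining a small proportion $\rho$ of the sample, is the most attractive case because it assumes least about the noise.

We study this question for Gaussian designs. With unlimited computation, any fixed band gives the sample size of HDS from any fixed radius. For efficient statistical query methods, the sample size must also grow as a power of the model size, and we find that power. It increases quadratically in $R/\nu$ until it reaches about $3\pi\alpha/(2\rho)$. Beyond that point, a worse initial value has no leading-order effect on it.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 gives the algorithm attaining the lower bound. All proofs are in Section 5.

## 2 The model and the main results

### 2.1 Contamination outside a clean band

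Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h_j$ be the Hermite polynomials orthonormal under $\phi$. Throughout, $Z$ and $W$ are independent $N(0,1)$ variables. For $\alpha\in(0,1)$ and $\nu>0$, consider
$$x\sim N(0,I_p),\qquad y\mid x\sim(1-\alpha)N(x^{\mathrm T}\beta^*,1)+\alpha F_0(\cdot\mid x).\tag{2.1}$$
The noise law $F_0(\cdot\mid x)$ gives no mass to $\{y:|y-x^{\mathrm T}\beta^*|<\nu\}$. Otherwise it is arbitrary, and it may depend on all features. The band has probability
$$\rho=(1-\alpha)\{2\Phi(\nu)-1\}.$$

Let $\mathcal M$ be the support of $\beta^*$. Fix $R\in(0,\infty)$ and a known initial value $\beta^{(0)}$ with $\|\beta^{(0)}\|_0\le m$. Denote by $\mathcal C(m,\omega)$ the class of laws (2.1) with
$$\|\beta^*\|_0\le m,\qquad\min_{j\in\mathcal M}|\beta_j^*|\ge\omega,\qquad\|\beta^*-\beta^{(0)}\|_2\le R.$$

### 2.2 The masking exponent

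Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line. The point $\infty$ stands for a gross outlier and lies in no band.

**Definition 1.** A law of $(z,r)\in\mathbb R\times\overline{\mathbb R}$ is *$(b,\nu)$-admissible* if it equals
$$(1-\alpha)\,\mathrm{Law}(Z,bZ+W)+\alpha G,$$
where $G$ has first marginal $N(0,1)$ and $G(|r-bz|<\nu)=0$. It *masks to order $k$* if $E\{h_j(z)\mid r\}=0$ for $1\le j\le k$. The *masking exponent* $k^*=k^*(\alpha,\nu,R)$ is the least $k$ such that no $(b,\nu)$-admissible law with $0<b\le R$ masks to order $k$.

The following proposition locates the slopes $b$ that can be masked. Put
$$A=\sqrt{\frac\pi2}\,\frac{\alpha}{1-\alpha}.$$

**Proposition 1.** *Fix $\alpha,\delta\in(0,1)$. There is a $k_0$ such that the following hold for all $k\ge k_0$ and all $b,\nu>0$.*

*(a) If a $(b,\nu)$-admissible law masks to order $k$, then*
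$$\frac{\nu\sqrt{2k}}{3\pi}<b<\frac{(1+\delta)^3A}{\sqrt{2k}}.$$

*(b) Such a law exists whenever*
$$(1+\delta)^3\,\frac{\nu\sqrt{2k}}{3\pi}\le b\le\frac{A}{(1+\delta)^2\sqrt{2k}}.$$

Small slopes are exposed by the band, and masking large slopes takes more noise than is available. The exponent is the order at which no slope in $(0,R]$ is left between the two.

**Theorem 1.** *The exponent $k^*$ is finite. Let*
$$\bar k=\min\left\{\frac{9\pi^2R^2}{2\nu^2},\ \frac{3\pi\alpha}{2\rho}\right\}.$$
*For each fixed $\alpha\in(0,1)$, we have $k^*/\bar k\to1$ as $\bar k\to\infty$, uniformly in $\nu$ and $R$.*

Call $\nu$ *regular* if $k^*(\alpha,\nu',R)=k^*(\alpha,\nu,R)$ for some $\nu'>\nu$. Since $k^*$ is integer valued and nonincreasing in $\nu$, the irregular widths form a discrete subset of $(0,\infty)$.

### 2.3 Matching lower and upper bounds

The lower bound is in the statistical query (SQ) model of Feldman et al. (2017). A screener adaptively submits functions $q(x,y)\in[0,1]$. If $q$ has mean $\mu$, the oracle $\mathrm{VSTAT}(n)$ returns any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. Thus $n$ plays the role of the sample size. The convergence analysis of HDS is of this type, since it uses the data through entrywise approximations to population trimmed gradients.

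**Theorem 2.** *Fix $\alpha$, $R$ and $0<\nu<\nu'$, and let $k=k^*(\alpha,\nu',R)$. There are $b\in(0,R]$, $c>0$ and $m_0$ with the following property. Suppose that $\beta^{(0)}=0$, $m\ge m_0$, $p\ge m^3$, $t$ is an integer with $10k\le t\le m/2$, and*
$$n\le c\,(m/t)^k.$$
*Consider any possibly randomized screener that makes at most $T$ queries to $\mathrm{VSTAT}(n)$ and returns a set $\hat{\mathcal M}$ of size at most $K$. For some law in $\mathcal C(m,b/\sqrt m)$ with $|\mathcal M|=m$, and some valid oracle,*
$$E\frac{|\hat{\mathcal M}\cap\mathcal M|}{|\mathcal M|}\le\frac Kp+2Tp^{-t/6}.$$

The term $K/p$ is the positive selection rate of a random guess. For regular $\nu$, we can take $k=k^*(\alpha,\nu,R)$. A small relative error $\|\beta^{(0)}-\beta^*\|_2/\|\beta^*\|_2$ does not help, because one known feature with a large coefficient can be added to both vectors without changing the problem.

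**Theorem 3.** *Fix $\alpha,\nu,R$, and let $k=k^*(\alpha,\nu,R)$. There is a constant $C$ with the following property. For $p\ge2$, integers $1\le t\le m\le p$ and $1/p\le\omega\le1$, Algorithm 1 retains at most $Cm$ features, and under every law in $\mathcal C(m,\omega)$:*

*(a) Given $n\ge C\{t(m/t)^k+m/\omega^2\}\log p$ independent observations, it runs in time $p^{Ct}$ and $P(\mathcal M\subset\hat{\mathcal M})\ge1-1/p$.*

*(b) Given $\mathrm{VSTAT}(n)$ with $n\ge C\{(m/t)^k+m/\omega^2\}$, it makes at most $p^{Ct}$ queries and $\mathcal M\subset\hat{\mathcal M}$.*

Taking $t=1$ and $t=m$ in Theorem 3, and $t$ a large constant in Theorem 2, gives the following threshold.

**Corollary 1.** *Fix $\alpha$, $R$ and a regular $\nu$, and take $b$ from Theorem 2 with $k=k^*(\alpha,\nu,R)$. Let $0<\tau<1/2$, $m=\lfloor n^\tau\rfloor$, $p=n^2$, $\omega=b/\sqrt m$ and $\beta^{(0)}=0$.*

*(a) If $\tau<1/k^*$, sure screening with $K=O(m)$ is possible in polynomial time, from observations or from queries.*

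*(b) If $\tau>1/k^*$, every screener with polynomially many queries to $\mathrm{VSTAT}(n)$ and $K=o(p)$ has worst-case positive selection rate tending to zero.*

*(c) Without a time limit, $n$ observations allow sure screening with $K=O(m)$ for every $\tau<1/2$.*

Every $\tau<1/2$ meets the sample size requirement of HDS. For small $\tau$, Theorem 1 gives the limits of any efficient SQ replacement, up to factors $1+o(1)$. If $\rho>3\pi\alpha\tau/2$, every fixed radius is allowed. Otherwise, the largest allowed radius is
$$R=\frac{\nu}{3\pi}\sqrt{\frac2\tau}.$$

These results do not contradict the theorems of Wang et al. (in press), which assume regularity on the whole ball. Their concentration bound uses bounded features, while we use Gaussian features, as their simulations do. Theorem 2 concerns SQ methods and is not a lower bound for all polynomial-time algorithms.

## 3 The comparison with earlier work

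The closest work is Diakonikolas et al. (2026), who study (2.1) with no band and no sparsity. They show that efficient SQ algorithms cannot improve on an estimation error of order $\alpha$, although consistent estimation is possible. Their bound is superpolynomial, and their contamination is not required to avoid a band. Theorem 3 shows that any fixed band makes screening polynomial, and Theorems 1 and 2 give the degree. The constant $A$ comes from the mass of an envelope of shifted normal densities, a quantity used in their minimax bound.

For sparse regression, Brennan and Bresler (2020) give reduction-based evidence for a gap between $m$ and $m^2$ observations when whole observations may be corrupted. Our exponents are unbounded, although the features are clean and the noise is separated from the regression surface.

The integer $k^*$ is the largest generative exponent, in the sense of Damian et al. (2024), among admissible laws. For a given sparse single-index model with generative exponent $k$, Chen et al. (2026) obtain the sample size $m^k$. Those results do not determine which exponents contamination can produce, which is the content of Proposition 1. Moreover, (2.1) need not be a single-index model, so Theorem 3 needs a separate argument.

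Several techniques are borrowed. The passage from moment matching to SQ hardness follows Feldman et al. (2017) and Diakonikolas et al. (2017). Diakonikolas and Kane (2022) used mixtures of lattices with different spacings to create gaps in a nearly moment-matching distribution. Our search for directions is a sparse variant of the conditional moment method of Diakonikolas et al. (2025), which uses $p^{O(k)}$ observations. Trading time for observations by enumerating $t$-sparse vectors is known from sparse PCA (Ding et al., 2024).

Finally, $3\pi$ is the constant in an extremal problem of Logan (1983) for bandlimited functions; see also Gorbachev et al. (2020). The polynomial (5.1) below is a Hermite analogue of Logan's extremal function.

## 4 The screening algorithm

The algorithm first builds a list of bounded size, one member of which is close to $\beta^*$. It then runs a fixed-threshold form of HDS from each member. Its purpose is to show that Theorem 2 is tight, and its constants are large.

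Let $H_j(x)$ be the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^{\mathrm T}x)$ for unit vectors $v$. With $r_\beta=y-x^{\mathrm T}\beta$, define
$$T_{j,\psi}(\beta)=E\{H_j(x)\psi(r_\beta)\},\qquad D(\beta)=E\{x\,r_\beta I(|r_\beta|\le\nu/2)\},$$
and put $\mu_\nu=(1-\alpha)E\{W^2I(|W|\le\nu/2)\}$.

Lemmas 2 and 3 in Section 5.4 supply constants $b_0,\theta>0$ and a finite family $\Psi$ of functions, all depending only on $(\alpha,\nu,R)$. Let $\mathcal N$ be the set of $t$-sparse vectors in $(2\sqrt t)^{-1}\mathbb Z^p$ with Euclidean norm at most one. Set
$$\mathcal B=\{\beta:\|\beta-\beta^{(0)}\|_1\le\sqrt{2m}\,R\},\qquad\Lambda=2+\frac{4R}{b_0}\sqrt{\frac{2m}t},\qquad\epsilon=\frac{\theta}{4\Lambda^{k^*}},\qquad s=\frac{\theta b_0}3.$$

**Algorithm 1** Screening from an initial value at distance at most $R$

1. Initialize the list as $\{\beta^{(0)}\}$.
2. **Searching step.** Repeat the following $\lceil R^2/s^2\rceil$ times. For every $\beta$ currently listed, every $1\le j\le k^*$ and every $\psi\in\Psi$:
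   - Estimate $\langle T_{j,\psi}(\beta),v_1\otimes\cdots\otimes v_j\rangle$ to accuracy $\epsilon$ for all $v_1,\ldots,v_j\in\mathcal N$.
   - Find the tensor $\widetilde T$ of least Frobenius norm agreeing with these estimates to within $\epsilon$. Skip this case unless $\widetilde T$ exists and $\|\widetilde T\|_F\le1$.
   - View $\widetilde T$ as a $p\times p^{j-1}$ matrix. For each left singular vector $v$ with squared singular value at least $\theta^2/8$, add the Euclidean projections of $\beta\pm sv$ onto $\mathcal B$ to the list.
3. **Denoising-screening step.** Let $i_0$ be the least positive integer with $2^{-i_0}b_0<\omega$. For every listed $\beta$ and $i=0,\ldots,i_0-1$:
   - Find $\hat D$ with $\|\hat D-D(\beta)\|_\infty\le\mu_\nu2^{-i}b_0/(8\sqrt{2m})$.
   - Replace $\beta$ by $\beta+\hat D/\mu_\nu$, keeping only its $m$ entries of largest magnitude.
4. Output the union $\hat{\mathcal M}$ of the final supports.

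## 5 Proofs

We use classical facts about Hermite polynomials, Gauss quadrature and Sturm comparison; see Szegő (1975).

### 5.1 Proof of Proposition 1

**Proof of part (a).** If a law masks to order $k$, then
$$E\{P(z)I(r\in J)\}=E\{P(Z)\}\Pr(r\in J)$$
for every polynomial $P$ of degree at most $k$ and every interval $J$. We contradict this identity in two cases.

**Case 1:** $b\le\nu\sqrt{2k}/(3\pi)$. Take $k\ge20$, and let $N$ be the largest even integer with $2N-4\le k$. Then $N\ge12$ and $2N>k$. Let $z_1<z_2$ be the two smallest positive zeros of $h_N$.

The even function $U(z)=h_N(z)e^{-z^2/4}$ solves $U''+(N+1/2-z^2/4)U=0$. The coefficient exceeds $N$ for $|z|\le3\pi/(2\sqrt N)$. Sturm comparison with $\cos(\sqrt Nz)$ gives $z_2\le3\pi/(2\sqrt N)$, and hence $bz_2<\nu$. Define
$$P(z)=\frac{h_N(z)^2}{(z^2-z_1^2)(z^2-z_2^2)}.\tag{5.1}$$
This polynomial has degree at most $k$ and is nonnegative for $|z|\ge z_2$. It vanishes at every zero of $h_N$, so Gauss quadrature gives $EP(Z)=E\{Z^2P(Z)\}=0$.

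Let $l$ be the affine function interpolating $v\mapsto\phi(0)e^{-b^2v/2}$ at $z_1^2$ and $z_2^2$. By strict convexity, $\phi(bz)-l(z^2)$ has the sign of $(z^2-z_1^2)(z^2-z_2^2)$. Therefore
$$E\{P(Z)\phi(bZ)\}=E[P(Z)\{\phi(bZ)-l(Z^2)\}]>0.$$

Take $J=[-\eta,\eta]$ with $0<\eta<\nu-bz_2$. For small $\eta$, the clean component contributes a positive amount to $E\{P(z)I(r\in J)\}$, by continuity. A noisy point with $r\in J$ has $|z|>z_2$, so its contribution is nonnegative. This contradicts $EP(Z)=0$.

**Case 2:** $b\ge(1+\delta)^3A/\sqrt{2k}$. Put $B=\sqrt{2k}/(1+\delta)$. For $|v|\le B$, the squared Hermite coefficients of $\exp(vz/2-v^2/4)$ are the Poisson probabilities with mean $v^2/4\le k/\{2(1+\delta)^2\}$. Truncate its expansion at degree $\lfloor k/2\rfloor$, normalize it, and square it. By Chebyshev's inequality, the resulting polynomial $P_v$ satisfies
$$P_v\ge0,\qquad EP_v(Z)=1,\qquad E|P_v(Z)-e^{vZ-v^2/2}|=o(1)$$
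as $k\to\infty$, uniformly in $|v|\le B$.

Since $2A\phi(0)=\alpha/(1-\alpha)$, we can fix $M=M(\alpha,\delta)$ such that
$$M[2\Phi\{(1+\delta)A/M\}-1]\ge(1+\delta/2)\frac{\alpha}{1-\alpha}.$$
Let $v_0,\ldots,v_M$ be equally spaced from $-B$ to $B$. Partition $\mathbb R$ into the intervals $J_i$ of points nearest to $bv_i$. Under the weight $e^{vZ-v^2/2}$, the variable $bZ+W$ is $N(bv,1+b^2)$.

Put $d=bB/\sqrt{1+b^2}$. This increases with $b$, so $d\ge(1+\delta)A$ for large $k$. Dropping the nonnegative noisy contribution gives
$$\sum_{i=0}^ME\{P_{v_i}(z)I(r\in J_i)\}\ge(1-\alpha)[1+M\{2\Phi(d/M)-1\}]-o(1)\ge1+\frac{\delta\alpha}2-o(1).$$
Masking would make the left side $\Pr(r\ne\infty)\le1$. Part (a) follows. ■

Part (b) needs a technical lemma. Let $\mathcal H_k=\{P\phi:\deg P\le k\}$, with the norm $\|\cdot\|$ of $L^2(\mathbb R,dz)$. Write $\hat F$ for the unitary Fourier transform, and put
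$$\Omega=(1+\delta)\sqrt{2k}.$$
For the rest of this subsection, $k$ is large, and the positive constants $c,c_1,C$ depend only on $\alpha$ and $\delta$.

**Lemma 1.** *(i) Let $F\in\mathcal H_{k+2}$. Then $|F|$ and $|\hat F|$ are bounded by $\Omega\|F\|$, and*
$$|F(z)|+|\hat F(z)|\le Ce^{-c_1z^2}\|F\|\qquad\text{for }|z|\ge\Omega.$$

*(ii) Let $F\in\mathcal H_{k+2}$, $z_0\in\mathbb R$, $v\in[0,1]$ and $F_v(z)=F(z)e^{-v(z-z_0)^2/2}$. If $0<\ell\le2\pi/\{(1+\delta)\Omega\}$, then*
$$\Big|\ell\sum_{j\in\mathbb Z}F_v\big(z_0+(j+\tfrac12)\ell\big)-\int F_v\Big|\le Ce^{-c\Omega^2}\|F\|.$$

*(iii) Fix $B>0$, and let $k$ be large in terms of $B$. Let $J$ be an interval, possibly empty, of length at most $B/\Omega$. For every linear functional $\mathcal E$ on $\mathcal H_k$, there is a unique $Q\in\mathcal H_k$ with*
$$\int_{[-\Omega,\Omega]\setminus J}FQ=-\mathcal E(F)\quad\text{for all }F\in\mathcal H_k.$$
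*It satisfies $\|Q\|_\infty\le C_B\Omega\|\mathcal E\|$.*

**Proof of Lemma 1.** The Hermite functions $e_0,\ldots,e_{k+2}$ form an orthonormal basis of $\mathcal H_{k+2}$. They satisfy $|e_j|\le1$ and $\hat e_j=(-\mathrm i)^je_j$. For $\sigma>0$, Mehler's formula gives
$$\sum_{j\le k+2}e_j(z)^2\le e^{2\sigma(k+2)}\sum_{j\ge0}e^{-2\sigma j}e_j(z)^2=C_\sigma\exp(2\sigma k-z^2\tanh\sigma).$$
Choose $\sigma$ with $\tanh\sigma>\sigma/(1+\delta)^2$. Part (i) follows by the Cauchy–Schwarz inequality.

For (ii), we have $|\hat F_v(\xi)|\le E|\hat F(\xi-\sqrt vW)|$. Let $|\xi|\ge(1+\delta)\Omega$, and split the expectation at $|W|=\delta|\xi|/(1+\delta)$. Part (i) gives $|\hat F_v(\xi)|\le Ce^{-c\xi^2}\|F\|$. By Poisson summation, the error in (ii) is at most $\sqrt{2\pi}\sum_{j\ne0}|\hat F_v(2\pi j/\ell)|$, which proves the claim.

For (iii), we use the inequality of Nazarov (1993). There is an absolute constant $C_0$ such that, for sets $J,J'$ of finite measure and $F\in L^2(\mathbb R)$,
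$$\|F\|^2\le C_0e^{C_0|J||J'|}\Big(\int_{\mathbb R\setminus J}|F|^2+\int_{\mathbb R\setminus J'}|\hat F|^2\Big).$$
Take $J'=[-\Omega,\Omega]$, and absorb the tails of $F$ and $\hat F$ by (i). This gives $\|F\|^2\le C_B\int_{[-\Omega,\Omega]\setminus J}F^2$ on $\mathcal H_k$. Hence $Q$ exists uniquely and $\|Q\|\le C_B\|\mathcal E\|$. Part (i) bounds its supremum. ■

**Proof of part (b).** Enlarging $\nu$ only strengthens admissibility, so assume that
$$\nu=\frac{3\pi b}{(1+\delta)^2\Omega}.$$
Put $a=b\Omega$. Then $a\le A/(1+\delta)$, $b\le C/\Omega$ and $\nu\le C/\Omega^2$.

We construct a function $w(y,z)\ge0$ that vanishes when $|y-bz|<\nu$ or $|z|>\Omega$, together with numbers $\bar f(y)$, such that
$$\int F(z)\{\phi(y-bz)+w(y,z)-\bar f(y)\}\,dz=0\qquad(F\in\mathcal H_k,\ y\in\mathbb R),\tag{5.2}$$
$$\int w(y,z)\,dy\le\frac\alpha{1-\alpha}\qquad(z\in\mathbb R).\tag{5.3}$$

These properties suffice. Given $z$, let the noisy $r$ have density $(1-\alpha)w(\cdot,z)/\alpha$ on $\mathbb R$, with the remaining mass at $\infty$. Taking $F=h_j\phi$ in (5.2) gives $E\{h_j(z)\mid r\}=0$ on $\{r\ne\infty\}$ for $1\le j\le k$. The same holds on $\{r=\infty\}$ because $Eh_j(z)=0$.

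**Step 1: a mixture of lattices.** Let $\lambda_1=3/(2\nu)$, $\lambda_0=\lambda_1/(1+\delta)$ and $\Delta=\lambda_1-\lambda_0$. Then $\nu\le2/\Delta\le C\nu$.

We place noisy residuals $e$ on the lattice $(\mathbb Z+\frac12)/\lambda$, with weights $\{\phi(1/(2\lambda))-\phi(e)\}/\lambda$. The two central weights vanish, which leaves a gap of three spacings. Averaging over $\lambda\in[\lambda_0,\lambda_1]$ gives the density
$$g(e)=\frac1{\Delta|e|}\sum_{j\ge0:\ \lambda_0|e|\le j+1/2\le\lambda_1|e|}\Big\{\phi\Big(\frac e{2j+1}\Big)-\phi(e)\Big\},\qquad g(0)=0.$$
All terms are nonnegative, and the term $j=0$ is zero. Hence $g(e)=0$ for $|e|<\nu$. The number of terms differs from $\Delta|e|$ by at most one, so
$$g(e)\le\Big(1+\frac1{\Delta|e|}\Big)\{\phi(0)-\phi(e)\}.$$
It follows that
$$g(e)\le Ce^2,\qquad\phi(e)+g(e)\le\phi(0)+C\nu.\tag{5.4}$$
If $|e|\ge2/\Delta$, there are at least $\Delta|e|/2$ terms, all with $j\ge1$. Thus
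$$g(e)\ge\tfrac12\{\phi(e/3)-\phi(e)\}\ge cb^2/\Omega^2\qquad\text{for }2/\Delta\le|e|\le2A+1.\tag{5.5}$$

**Step 2: responses with $|y|\le a+\nu$.** Put $z_0=y/b$, so that $|z_0|\le2\Omega$. Define
$$\ell_\lambda=\frac1{b\lambda},\qquad q_\lambda(z)=\phi\Big(\frac1{2\lambda}\Big)-\phi(y-bz),\qquad\bar f(y)=\frac1\Delta\int_{\lambda_0}^{\lambda_1}\phi\Big(\frac1{2\lambda}\Big)d\lambda.$$
Our choice of $\nu$ gives $\ell_\lambda\le2\pi/\{(1+\delta)\Omega\}$. For $F\in\mathcal H_k$, substituting $e=(j+\frac12)/\lambda$ in each term shows that
$$\int F(z)g(y-bz)\,dz=\frac1\Delta\int_{\lambda_0}^{\lambda_1}\ell_\lambda\sum_{j\in\mathbb Z}(Fq_\lambda)\big(z_0+(j+\tfrac12)\ell_\lambda\big)\,d\lambda.\tag{5.6}$$

To compare the sum with an integral, write
$$q_\lambda(z)=\Big\{\phi\Big(\frac1{2\lambda}\Big)-\phi(0)\Big\}+\frac{\phi(0)}2\int_0^{b^2}(z-z_0)^2e^{-v(z-z_0)^2/2}\,dv.$$
The first term is $O(b^2)$. By the three-term recurrence, $(z-z_0)^2F$ belongs to $\mathcal H_{k+2}$ and has norm at most $C\Omega^2\|F\|$. Lemma 1(ii) therefore shows that (5.6) differs from $\int F(z)\{\bar f(y)-\phi(y-bz)\}dz$ by at most $Cb^2e^{-c\Omega^2}\|F\|$.

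By (5.4) and Lemma 1(i), the part of the left side of (5.6) over $|z|>\Omega$ obeys the same bound. Consequently, the functional
$$\mathcal E_y(F)=\int F(z)\{\phi(y-bz)+g(y-bz)I(|z|\le\Omega)-\bar f(y)\}\,dz$$
has norm at most $Cb^2e^{-c\Omega^2}$.

The interval $J_y=\{z:|y-bz|<2/\Delta\}$ contains the band and has length at most $C/\Omega$. Apply Lemma 1(iii) to $\mathcal E_y$ and $J_y$. The resulting $Q_y$ satisfies $\|Q_y\|_\infty\le Cb^2e^{-c\Omega^2}$. Set
$$w(y,z)=\{g(y-bz)+Q_y(z)I(z\notin J_y)\}I(|z|\le\Omega).$$
Then (5.2) holds, $w$ vanishes on the band, and $w\ge0$ by (5.5). By (5.4), uniformly in this range of $y$,
$$\phi(y-bz)+w(y,z)\le\phi(0)+o(1).\tag{5.7}$$

**Step 3: responses with $|y|>a+\nu$.** Here the band does not meet $\{|z|\le\Omega\}$. Define
$$\chi(y)=\int_{|z|>\Omega}e^{-c_1z^2}\phi(y-bz)\,dz,\qquad\eta(y)=\Omega^{-1}\phi(|y|-a)+\Omega^2\chi(y),$$
and let $\bar f(y)=\phi(|y|-a)+\eta(y)$. Apply Lemma 1(iii), with $J$ empty, to
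$$\mathcal E_y(F)=\int_{|z|>\Omega}F(z)\{\phi(y-bz)-\bar f(y)\}\,dz.$$
Since $\chi\le\eta/\Omega^2$ and $\bar f\le(1+\Omega)\eta$, Lemma 1(i) gives
$$\|Q_y\|_\infty\le C\Omega\{\chi(y)+e^{-c\Omega^2}\bar f(y)\}\le\eta(y).$$
Set $w(y,z)=\{\bar f(y)-\phi(y-bz)+Q_y(z)\}I(|z|\le\Omega)$. Then (5.2) holds. For $|z|\le\Omega$ we have $\phi(y-bz)\le\phi(|y|-a)$, so $w\ge0$. Also,
$$\phi(y-bz)+w(y,z)\le\phi(|y|-a)+2\eta(y)\qquad(|z|\le\Omega).\tag{5.8}$$

In both steps, $Q_y$ solves a nonsingular linear system whose coefficients are measurable in $y$. Hence $w$ is measurable.

**Step 4: the total mass.** We have $\int_{|y|>a}\phi(|y|-a)\,dy=1$ and $\int_{|y|>a}\eta(y)\,dy=o(1)$. By (5.7) and (5.8), uniformly in $|z|\le\Omega$,
$$\int w(y,z)\,dy\le2(a+\nu)\phi(0)+o(1)\le\frac{\alpha}{(1+\delta)(1-\alpha)}+o(1).$$
This gives (5.3) for large $k$, and part (b) follows. ■

### 5.2 Proof of Theorem 1

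By Proposition 1(a), masking to order $k\ge k_0$ with $b\le R$ requires
$$k<\frac{9\pi^2R^2}{2\nu^2}\qquad\text{and}\qquad k<(1+\delta)^3\frac{3\pi A}{2\nu}.$$
In particular, $k^*$ is finite. Conversely, take $b=(1+\delta)^3\nu\sqrt{2k}/(3\pi)$ in Proposition 1(b). Masking with $b\le R$ is then possible whenever
$$k_0\le k\le(1+\delta)^{-6}\min\Big\{\frac{9\pi^2R^2}{2\nu^2},\frac{3\pi A}{2\nu}\Big\}.$$
If $\bar k\to\infty$, then $\nu\to0$, so $\alpha/\rho=(1+o(1))A/\nu$. Since $\delta$ is arbitrary, the theorem follows. ■

### 5.3 Proof of Theorem 2

By the definition of $k$, some $(b,\nu')$-admissible law with $0<b\le R$ masks to order $k-1$. Let $(z,r)$ have this law. Constants may now depend on $\alpha,\nu,\nu'$ and $R$.

**Step 1: smoothing.** The law may be singular, so we first modify its noisy component. Put $\epsilon=m^{-2k}$. Divide $[-1/\epsilon,1/\epsilon]$ into cells of length $\epsilon$, and regard its complement as one more cell. Define $(z',r')$ as follows.

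- A clean point is unchanged.
- A noisy point in a bounded cell keeps $r'=r$, and $z'$ is redrawn from the normal law restricted to that cell.
- A noisy point in the unbounded cell has $z'=z$ and $r'=\infty$.

The new law is $(b,\nu)$-admissible once $b\epsilon\le\nu'-\nu$.

Let $\zeta_j(r')=E\{h_j(z')\mid r'\}$, so that $E\zeta_j^2\le1$ for all $j$. For $1\le j<k$ and $|\psi|\le1$, masking gives
$$|E\{h_j(z')\psi(r')\}|\le E|h_j(z')-h_j(z)|+2E\{|h_j(z)|I(|z|>1/\epsilon)\}\le C\epsilon.$$
Hence $E|\zeta_j|\le C\epsilon$. Since $E|\zeta_j|^3\le E|h_j(Z)|^3$,
$$E\zeta_j^2\le(E|\zeta_j|\,E|\zeta_j|^3)^{1/2}\le Cm^{-k}\qquad(1\le j<k).\tag{5.9}$$

The law of $(z',r')$ has a density $L$ with respect to the product of its marginals. On a cell $J$, the noisy part of $L$ is
$$\Pr(\text{noisy},\ z'\in J\mid r')/\Pr(Z\in J).$$
Its second moment under the product law is at most the number of cells. The clean part of $L$ is $\Pr(\text{clean}\mid r')$ times the corresponding density for $(Z,bZ+W)$. Its second moment is at most $1+b^2$. Therefore $L=1+\sum_{j\ge1}\zeta_jh_j$ in $L^2$, with
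$$\sum_{j\ge1}E\zeta_j^2\le Cm^{4k}.\tag{5.10}$$

**Step 2: hiding the support.** For an $m$-subset $S$ of $\{1,\ldots,p\}$, put $u_S=m^{-1/2}\mathbf 1_S$. Let $P_0=N(0,I_p)\otimes\mathrm{Law}(r')$, and let $P_S$ have density $L_S=L(u_S^{\mathrm T}x,y)$ with respect to $P_0$.

Replace each response $\infty$ by $b\|x\|_2+\nu+U$, where $U$ is independent and uniform on $(0,1)$. This turns $P_S$ into a member of $\mathcal C(m,b/\sqrt m)$ with $\beta^*=bu_S$. The replacement does not depend on $S$, so a query on the new data has the same means as a fixed query on the old data. We may therefore work with $P_S$.

Orthogonality of Hermite polynomials gives
$$\Gamma(S,S'):=E_0\{(L_S-1)(L_{S'}-1)\}=\sum_{j\ge1}E\zeta_j^2\,\Big(\frac{|S\cap S'|}m\Big)^j.$$
If $|S\cap S'|\le t$, then $\Gamma\le C(t/m)^k$, by (5.9) and $t\le m/2$. For all pairs, $\Gamma\le Cm^{4k}$ by (5.10). For fixed $S$ and uniform $S'$,
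$$\Pr(|S\cap S'|\ge t)\le(m^2/p)^t\le p^{-t/3}.$$

**Step 3: one query.** Let $q$ have means $\mu_0$ under $P_0$ and $\mu_S$ under $P_S$. Call $S$ *exposed* if $\mu_0$ is not a valid answer under $P_S$. In that case, $d_S=|\mu_S-\mu_0|$ satisfies
$$\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+d_S<2nd_S^2.$$

Suppose that the exposed sets with $\mu_S>\mu_0$ form a proportion $\gamma>0$ of all sets, and let $\bar L$ be the average of their densities. The Cauchy–Schwarz inequality bounds the average of their $d_S$ by $\{\mu_0(1-\mu_0)E_0(\bar L-1)^2\}^{1/2}$. Hence
$$\frac1{2n}\le E_0(\bar L-1)^2\le C(t/m)^k+Cm^{4k}p^{-t/3}/\gamma.$$
If $n\le c(m/t)^k$ with $c$ small, this implies $\gamma\le m^{5k}p^{-t/3}\le p^{-t/6}$. The same argument applies when $\mu_S<\mu_0$. Thus one query exposes a proportion at most $2p^{-t/6}$ of the sets.

**Step 4: all queries.** Let the oracle answer $\mu_0$ whenever that is valid. Fix the random seed of the screener and run it with the answers $\mu_0$. Its queries and output do not depend on $S$, and this output contains on average a proportion at most $K/p$ of a uniform $S$.

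The actual run is identical unless one of these queries exposes $S$, which has probability at most $2Tp^{-t/6}$. Averaging over the seed and $S$ shows that some $S$ satisfies the asserted bound. ■

### 5.4 Proof of Theorem 3

Two lemmas provide the constants in Algorithm 1. Here $k=k^*$, and constants depend only on $(\alpha,\nu,R)$.

**Lemma 2.** *There is a $b_0\in(0,R]$ such that, under (2.1), $\|\beta-\beta^*\|_2\le b_0$ implies*
$$\|\beta+D(\beta)/\mu_\nu-\beta^*\|_2\le\|\beta-\beta^*\|_2/8.$$

**Proof of Lemma 2.** Put $d=\beta^*-\beta$ and $b=\|d\|_2$. For clean observations, $r_\beta\sim N(0,1+b^2)$ and $E(x\mid r_\beta)=d\,r_\beta/(1+b^2)$. They therefore contribute $\{\mu_\nu+o(1)\}d$ to $D(\beta)$ as $b\to0$.

A noisy observation with $|r_\beta|\le\nu/2$ has $|x^{\mathrm T}d|\ge\nu/2$. By the Cauchy–Schwarz inequality in each unit direction, the noisy contribution has norm at most $(\nu/2)\Pr(b|Z|\ge\nu/2)^{1/2}=o(b)$. Both estimates are uniform in $p$ and $F_0$. ■

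**Lemma 3.** *There are $\theta>0$ and a finite family $\Psi$ of piecewise linear functions bounded by one with the following property. Every $(b,\nu)$-admissible law with $b_0\le b\le R$ satisfies $|E\{h_j(z)\psi(r)\}|\ge\theta$ for some $1\le j\le k$ and $\psi\in\Psi$.*

**Proof of Lemma 3.** The pairs $(b,G)$ in Definition 1 with $b\in[b_0,R]$ form a compact set under weak convergence. Tightness holds because the first marginal is fixed and $\overline{\mathbb R}$ is compact. The band condition is closed because a compact subset of the open band for $b$ lies in the band for all nearby slopes.

For continuous $\psi$ on $\overline{\mathbb R}$, the quantity $E\{h_j(z)\psi(r)\}$ is continuous in $(b,G)$, by uniform integrability. By the definition of $k$, at each pair it is nonzero for some $1\le j\le k$ and some such $\psi$. By uniform approximation and scaling, $\psi$ can be taken piecewise linear with finitely many pieces and bounded by one.

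Compactness gives a finite family that works for all pairs. The maximum of the corresponding absolute values is continuous and positive, so it has a positive minimum $\theta$. ■

**Proof of Theorem 3.** We first assume that all estimates have the prescribed accuracy, and then count their cost.

**Step 1: the list reaches distance $b_0$.** Note that $\beta^*\in\mathcal B$. Suppose that a listed $\beta$ has $b=\|\beta^*-\beta\|_2\in[b_0,R]$, and put $u=(\beta^*-\beta)/b$. The law of $(u^{\mathrm T}x,r_\beta)$ is $(b,\nu)$-admissible. By Lemma 3, some $T=T_{j,\psi}(\beta)$ has $|\langle T,u^{\otimes j}\rangle|\ge\theta$. Bessel's inequality gives $\|T\|_F\le1$. Since $T$ is feasible in the searching step, $\widetilde T$ exists and $\|\widetilde T\|_F\le1$.

Sort the entries of $u$ by magnitude and cut them into blocks of size $t$. The Euclidean norms of the blocks sum to at most $1+\|u\|_1/\sqrt t$, and $\|u\|_1\le2\sqrt{2m}R/b_0$. Repeated rounding toward zero writes any $t$-sparse unit vector as $\sum_{i\ge0}2^{-i}v_i$ with $v_i\in\mathcal N$. Hence $u$ is a combination of elements of $\mathcal N$ whose coefficients have absolute sum at most $\Lambda$. By multilinearity,
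$$|\langle\widetilde T-T,u^{\otimes j}\rangle|\le2\epsilon\Lambda^j\le\theta/2.$$

Let $\sigma_i$ and $v_i$ now be the singular values and left singular vectors of $\widetilde T$. Then
$$\sum_i\sigma_i^2\le1,\qquad\sum_i\sigma_i^2(v_i^{\mathrm T}u)^2\ge\theta^2/4.$$
The terms with $\sigma_i^2<\theta^2/8$ contribute at most $\theta^2/8$ to the second sum. So some vector $v$ used by the algorithm has $|v^{\mathrm T}u|\ge\theta/3$. With the appropriate sign,
$$\|\beta\pm sv-\beta^*\|_2^2\le b^2-2sb\theta/3+s^2\le b^2-s^2.$$
Projection onto $\mathcal B$ does not increase this distance. After $\lceil R^2/s^2\rceil$ rounds, some listed vector is therefore within $b_0$ of $\beta^*$. Each round multiplies the size of the list by at most $1+16k|\Psi|/\theta^2$, so the final size is bounded by a constant.

**Step 2: the final iterations.** Suppose that $\|\beta-\beta^*\|_2\le2^{-i}b_0$. Put $v=\beta+\hat D/\mu_\nu$, and let $\beta'$ be its thresholded version. Let $S$ be the union of the supports of $\beta'$ and $\beta^*$, so that $|S|\le2m$. Since $\beta'$ is a best $m$-sparse approximation to $v_S$, Lemma 2 gives
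$$\|\beta'-\beta^*\|_2\le2\|v_S-\beta^*\|_2\le2\Big(\frac18+\frac18\Big)2^{-i}b_0=2^{-i-1}b_0.$$
One final vector is thus at distance less than $\omega$ from $\beta^*$, and its support contains $\mathcal M$. All final vectors are $m$-sparse, so $|\hat{\mathcal M}|\le Cm$.

**Step 3: the cost.** After multiplication by $2\sqrt t$, the elements of $\mathcal N$ are integer vectors with $\ell_1$ norm at most $2t$. Hence $|\mathcal N|\le(2p+1)^{2t}$. Each searching round estimates at most $p^{Ct}$ means, with $\epsilon^{-2}\le C(m/t)^k$. There are $O(\log p)$ final iterations, each estimating $O(p)$ means, and their inverse squared accuracies sum to at most $Cm/\omega^2$.

Every variable $V$ being averaged is a bounded factor times a polynomial in $x$ of degree at most $k$ and second moment at most one. Gaussian hypercontractivity gives $EV^4\le C$.

For (a), use a fresh batch of observations in each round, and estimate by the median of means. Accuracy $\epsilon$ with failure probability $\gamma$ needs $C\epsilon^{-2}\log(1/\gamma)$ observations. A union bound gives the stated sample size and probability. The remaining computations are convex quadratic programs and singular value decompositions of size $p^{O(t)}$.

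For (b), write $V=\sum_{i\ge0}\{q_i(V)-q_i(-V)\}$ with $q_i(v)=\min\{(v-i)_+,1\}$. Each $q_i(\pm V)$ is a valid query with mean at most $C(1+i)^{-4}$. Querying the terms with $i\le\sqrt n$ estimates $EV$ with error at most
$$C\sum_{i\le\sqrt n}\Big\{\frac1n+\frac1{(1+i)^2\sqrt n}\Big\}+C\sum_{i>\sqrt n}(1+i)^{-4}\le\frac C{\sqrt n}.$$
We may take $n$ to be the smallest value allowed in (b), since a more accurate oracle is also valid for that value. Then $n\le p^C$, so at most $p^{Ct}$ queries are made, after enlarging $C$. ■

## Bibliography

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *arXiv:2005.08099*.

Chen, S., B. Wu, M. Lu, Z. Yang, and T. Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *arXiv:2606.15219*.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *arXiv:2403.05529*.

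Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*.

Diakonikolas, I., G. Iakovidis, D. M. Kane, and L. Ren (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. *arXiv:2505.21475*.

Diakonikolas, I. and D. M. Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *Conference on Learning Theory*.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*.

Ding, Y., D. Kunisky, A. S. Wein, and A. S. Bandeira (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics 24*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*(5), 849–911.

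Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM 64*(2).

Gorbachev, D. V., V. I. Ivanov, and S. Yu. Tikhonov (2020). Uncertainty principles for eventually constant sign bandlimited functions. *SIAM Journal on Mathematical Analysis 52*. arXiv:1904.11328.

Logan, B. F. (1983). Extremal problems for positive-definite bandlimited functions. I. Eventually positive functions with zero integral. *SIAM Journal on Mathematical Analysis 14*, 249–252.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz 5*(4), 3–66.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.
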